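\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Real}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}
\def\calD{{\cal D}}
\def\calE{{\cal E}}
\def\calN{{\cal N}}
\def\calR{{\cal R}}
\def\calU{{\cal U}}
\def\bff{{\bf f}}
\def\bfg{{\bf g}}
\def\bfx{{\bf x}}

\title{\LARGE\bf Line Losses and the Weight $\norm{\bff}^2$ in Zubov's Equation for Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the function $V=\tanh(\alpha\int_0^\infty\norm{\bff}^2dt)$, which Kang, Sun and Xu use to characterize the domain of attraction of a power system $\dot\bfx=\bff(\bfx)$. The integrand vanishes at every equilibrium, stable or not, so it is unclear whether $V$ can detect the stability boundary. We determine the networks for which the characterization is valid. If every line is lossy or lies on a cycle through a lossy line, then almost every operating point is the only equilibrium up to symmetry, and $V$ solves Zubov's equation when that point is stable. In all other networks, the characterization fails at every stable operating point. The result holds for all values of the admittances, with no restriction on the angles. We also prove that, when the losses are scaled by a small factor $\kappa$, the boundary layer in which the integral exceeds a large number $M$ has volume $\exp(-\Theta(M/\kappa^2))$.
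\end{abstract}

\section{Introduction}
A solution of Zubov's equation is a Lyapunov function whose sublevel set $\{V<1\}$ is the entire domain of attraction (DOA) \cite{camilli,zubov}. Kang, Sun and Xu \cite{kang} construct one by integrating a weight $W$ along trajectories, and integrals of this kind now supply training data for neural Lyapunov functions \cite{kang,liu}. The weight must be positive away from the attractor. For their power system example, the authors of \cite{kang} take a multiple of $\norm{\bff}^2$ and state that the equilibria form a line. At first sight this cannot work. Under standard hypotheses, the boundary of the DOA consists of stable manifolds of saddles \cite{chiang}, and the integral is finite on the stable manifold of a zero of $\bff$. However, these saddles are equilibria of the angle differences only. A saddle that dissipates more or less power than the operating point rotates at another frequency, and then it is not a zero of $\bff$. The validity of the method therefore depends on the following question: do the losses distinguish the operating point from every other solution of the power flow equations?

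Existing results do not answer this question. The power flow equations can have exponentially many solutions \cite{baillieul}. Uniqueness theorems for lossy networks restrict the angle differences \cite{delabays,zhang}, which excludes the saddles that matter here. It is known that the equations are overdetermined when all injections are prescribed, and the losses of different solutions have been compared on trees, on rings and in the presence of loop flows \cite{balestra,coletta}. In phase retrieval, $2m$ generic Hermitian forms determine almost every vector in $\mathbb C^m$ up to a phase \cite{huang}. The squared voltages and the injections of $m$ generators are $2m$ Hermitian forms, but they are not generic, and for some networks the conclusion is false.

In this paper, we make three contributions: (a) a necessary and sufficient graph condition, valid for all values of the admittances, under which almost every operating point is the only solution on the whole torus of angles; (b) a proof that the same condition decides whether the weight $\norm{\bff}^2$ characterizes the DOA; (c) matching upper and lower bounds on the exponential order of the volume of the boundary layer when losses are weak. The proof of (a) borrows Connelly's stress matrix argument from rigidity theory \cite{connelly,gortler}. The main new step is to show that one lossy line gives the stress matrix of a 2-connected network the largest possible rank.

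\section{The power system model and its Zubov function}
Consider $m\geq2$ generators governed by
\begin{equation}\label{eq_sys}
\dot\delta_i=\omega_i,\qquad h_i\dot\omega_i=P_i^*-d_i\omega_i-P_i(E,\delta),
\end{equation}
where $h_i,d_i,E_i>0$, $\delta_{ij}=\delta_i-\delta_j$, and
\[
P_i(E,\delta)=\sum_{j}E_iE_j\left(B_{ij}\sin\delta_{ij}+\kappa G_{ij}\cos\delta_{ij}\right).
\]
The real parameter $\kappa$ scales the losses. The model in \cite{kang} has $\kappa=1$, with $\omega_i$ measured from the synchronous speed and the local loads included in $P_i^*$. Note that
\begin{equation}\label{eq_loss}
\sum_iP_i=\kappa\ell,\qquad \ell(E,\delta)=\sum_{i,j}E_iE_jG_{ij}\cos\delta_{ij}.
\end{equation}
A pair $\{i,j\}$ is a {\it line} if $B_{ij}\neq0$. A line is {\it lossy} if $G_{ij}\ne0$ and {\it lossless} otherwise. A {\it block} of a graph is a maximal 2-connected subgraph or a bridge.\\

\noindent\textbf{Assumption 1}. The matrices $B$ and $G$ are real and symmetric with zero diagonal. The lines form a connected graph, and $G_{ij}=0$ if $\{i,j\}$ is not a line.\\

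\noindent\textbf{Assumption 2}. Every block contains a lossy line. Equivalently, every line is lossy or lies on a simple cycle through a lossy line.\\

Assumption 1 is in force throughout. The signs and sizes of the entries are arbitrary. In a complete graph, which is the usual outcome of reducing a grid to its generators, one lossy line is enough for Assumption 2.

\begin{definition}
A pair $(E,\delta)$ is a profile. Two angle vectors are equivalent if their difference is in $\Real\one+2\pi\mathbb Z^m$, where $\one=(1,\dots,1)^\top$. An operating point is a profile $(E,\delta^*)$, used to set $P^*=P(E,\delta^*)$. It is stable if the linearization of (\ref{eq_sys}) at $(\delta^*,0)$ has a simple zero eigenvalue and all other eigenvalues have negative real part.
\end{definition}

Stable operating points form an open set, which contains every $(E,0)$ if $B_{ij}\geq 0$. Write (\ref{eq_sys}) as $\dot\bfx=\bff(\bfx)$, $\bfx=(\delta,\omega)\in\Real^{2m}$, with flow $\phi$. Let $\calE=\{(\delta^*+t\one,0);\ t\in\Real\}$ and let $\calD$ be its DOA. Denote by $\hat\calE$ and $\hat\calD$ the unions of the translates of these sets by $2\pi\mathbb Z^m\times\{0\}$. For $\alpha>0$, define
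\begin{equation}\label{eq_V}
W=\norm{\bff}^2,\qquad I(\bfx)=\int_0^\infty W(\phi(t,\bfx))\,dt,\qquad V=\tanh(\alpha I),
\end{equation}
where $\tanh\infty=1$. Because $V$ is periodic in the angles, the most one can ask is that $\{V<1\}=\hat\calD$. We use the following result, which holds for general vector fields and weights.

\begin{theorem}\label{thm_ksx}
(\cite[Lemma 1, Theorem 2, Corollary 1]{kang}) Let $\bff$ be locally Lipschitz and forward complete. Let $\hat\calE$ be a closed, uniformly asymptotically stable invariant set, with $\bff$ bounded on some $\epsilon$-neighborhood of it. Let $W$ be continuous, zero on $\hat\calE$, and bounded below by a positive constant outside each $\epsilon$-neighborhood of $\hat\calE$. Suppose that $W$ and $I$ tend to zero with the distance to $\hat\calE$. Then $V$ is continuous, $\{V<1\}$ is the DOA of $\hat\calE$, and Zubov's equation $\dot V=-\alpha(1+V)W(1-V)$ holds in this set.
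\end{theorem}

Our answer to the question in the introduction is as follows.

\begin{theorem}\label{thm_main}
Let $V$ be defined by (\ref{eq_V}).
\begin{enumerate}
\item[(1)] Suppose $\kappa\neq0$ and Assumption 2 holds. For almost every stable operating point $(E,\delta^*)$, the function $V$ is a continuous solution of Zubov's equation and $\{V<1\}=\hat\calD$. The connected component of this set that contains $\calE$ is $\calD$.
\item[(2)] Suppose $\kappa=0$ or Assumption 2 fails. For every stable operating point, $V$ vanishes at a point outside $\hat\calD$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Example 1} \ Let $m=2$, $E_i=d_i=1$ and $B_{12}=G_{12}=1$. The saddle has $\delta_{12}=\pi-\delta_{12}^*$, and both machines run at the speed $\sigma=2\kappa\cos\delta_{12}^*$. There $W=2\sigma^2$. If $\kappa=0$, then $I$ is finite on the stable manifold of the saddle. If $\sigma\neq0$, the integral diverges there, at a rate proportional to $\kappa^2$.

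\section{Uniqueness of the equilibrium}
Let $L=\partial P/\partial\delta$, so that $L\one=0$. A profile is {\it regular} if $L$ has rank $m-1$. Theorem \ref{thm_main} follows from a statement about the equations
\begin{equation}\label{eq_same}
P(E,\delta')=P(E,\delta),\qquad \ell(E,\delta')=\ell(E,\delta).
\end{equation}
If $\kappa\ne0$, the second equation follows from the first. We include it because the case $\kappa=0$ is needed in Section \ref{sec_gap}.

\begin{theorem}\label{thm_unique}
Fix $B$, $G$ and any $\kappa\in\Real$.
\begin{enumerate}
\item[(1)] For almost every profile $(E,\delta)$, every solution of (\ref{eq_same}) satisfies $\delta'_{ij}=\delta_{ij}$ modulo $2\pi$ within each block that contains a lossy line. Under Assumption 2, $\delta'$ is therefore equivalent to $\delta$.
\item[(2)] If Assumption 2 fails, then for every regular profile, (\ref{eq_same}) has a solution that is not equivalent to $\delta$.
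\end{enumerate}
\end{theorem}

\subsection{The stress matrix}
Identify a profile with the complex vector $v_j=E_je^{\ii\delta_j}$. A property holds {\it generically} if it holds outside the zero set of a nonzero polynomial in $v$ and $\bar v$. For $\mu\in\Real^m$, let
\begin{equation}\label{eq_s}
s_{ij}=\bar v_iv_j\left[(2+\kappa\mu_i+\kappa\mu_j)G_{ij}+\ii(\mu_i-\mu_j)B_{ij}\right].
\end{equation}
Then $s_{ji}=\bar s_{ij}$ and $\sum_{i,j}s_{ij}=2(\ell+\mu^\top P)$. We call $\mu$ a {\it multiplier} if
\begin{equation}\label{eq_balance}
\sum_j\im s_{ij}=0,\qquad 1\leq i\leq m.
\end{equation}
The left-hand sides are the entries of $\nabla_\delta\ell+L^\top\mu$, and their sum is identically zero. Fix a vertex $r$, called the root. Let $\tau$ be the determinant of $L$ with row and column $r$ deleted. There is exactly one multiplier with a prescribed value of $\mu_r$ if and only if $\tau\ne0$. In that case, {\it the} multiplier is the one with $\mu_r=0$. It is a rational function of $v$ and $\bar v$. The multiplier with value $t$ at $r$ is
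\begin{equation}\label{eq_shift}
t\one+(1+\kappa t)\mu,
\end{equation}
because this substitution multiplies every $s_{ij}$ by $1+\kappa t$.

The {\it stress matrix} $\Omega$ is defined by
\[
(\Omega u)_i=\sum_js_{ij}(u_i-u_j),\qquad u\in\mathbb C^m.
\]
By (\ref{eq_balance}), it is Hermitian. Since $\Omega\one=0$, the entries of $\Omega u$ sum to zero. Consequently, $\ker\Omega=\mathbb C\one$ if and only if deleting row and column $r$ leaves a nonsingular matrix. We prove three lemmas before Theorem \ref{thm_unique}.

\begin{lemma}\label{lem_flat}
At $\delta=0$, the determinant $\tau$ is a nonzero polynomial in $E$, and $\mu=0$ wherever $\tau\neq0$. In particular, $\tau\ne0$ and $1+\kappa\mu_i\neq0$ generically.
\end{lemma}

\noindent{\it Proof}. At $\delta=0$, $L$ is the symmetric Laplacian with weights $E_iE_jB_{ij}$. Number the vertices so that each $i>1$ has a smaller neighbor. By the matrix-tree theorem, $\tau$ is the sum of $\prod_{i>1}B_{i\,p(i)}E_iE_{p(i)}$ over the spanning trees, where $p(i)$ is the next vertex on the path from $i$ to $1$. Taking $p(i)$ to be the smallest neighbor of $i$ gives the only tree that minimizes $\sum_ip(i)$. This sum is determined by the monomial in $E$, so the term is not cancelled. Finally, $\mu=0$ solves (\ref{eq_balance}) when $\delta=0$. $\blacksquare$\\

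The next lemma is the argument of \cite{connelly}, adapted to Hermitian forms.

\begin{lemma}\label{lem_kernel}
For almost every profile $v$, every solution $v'=(E,\delta')$ of (\ref{eq_same}) satisfies $\Omega u=0$, where $u_i=v_i'/v_i$ and $\Omega$ is the stress matrix at $v$.
\end{lemma}

\noindent{\it Proof}. Normalize $\delta_r=\delta_r'=0$ and let $F(v)=(|v_1|^2,\dots,|v_m|^2,P,\ell)$. The profiles with $\tau\neq0$ at which the assertion fails form a semialgebraic set. Suppose it has positive measure. Then it has an interior. By semialgebraic selection and generic smoothness \cite{bochnak}, there is a smooth map $\varphi$ on an open subset such that $F\circ\varphi=F$ and $v'=\varphi(v)$ violates the assertion. Since $\tau\ne0$, $DF(v)$ is injective. Hence $D\varphi(v)$ is invertible.

Fix such a $v$, together with its $\mu$ and $\Omega$. For $w_i=u_iv_i$, define
\[
q(w)=u^*\Omega u=\sum_i\Big(\sum_js_{ij}\Big)\frac{|w_i|^2}{E_i^2}-2\left(\ell(w)+\mu^\top P(w)\right).
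\]
This is a real linear combination of the components of $F$, so $q\circ\varphi=q$. Since $\Omega\one=0$, we have $Dq(v)=0$. Therefore $Dq(v')$ vanishes on the normalized profiles, and by rotation invariance it vanishes in all directions. This means $\Omega u=0$ at $w=v'$, a contradiction. $\blacksquare$

\subsection{One lossy line is enough}
\begin{lemma}\label{lem_rank}
Suppose the network is a single block and $r$ is an end of a lossy line. Then $\ker\Omega=\mathbb C\one$ generically.
\end{lemma}

\noindent{\it Proof}. The admittances are fixed, so we cannot build the network by making individual lines weak. Instead, we enlarge an induced subnetwork. Call a connected vertex set $H\ni r$ {\it good} if the network induced on $H$, with its own $\mu$ and $\Omega$, has the following properties.
\begin{enumerate}
\item[(i)] Generically, $\ker\Omega=\mathbb C\one$.
\item[(ii)] For each $\beta\in\Real^H$ with at least two nonzero entries, generically
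\[
\Phi_\beta:=\sum_{j<l}\beta_j\beta_l(\mu_j-\mu_l)E_jE_l\sin\delta_{jl}\neq0.
\]
\end{enumerate}
To verify (i), or (ii) for a given $\beta$, it suffices to find one profile with $\tau\neq0$ at which it holds. For $\beta$ supported on $\{j,l\}$, (ii) is equivalent to $\mu_j\not\equiv\mu_l$. We will also use that, by (\ref{eq_s}), $\im s_{ij}=0$ is equivalent to
\begin{equation}\label{eq_step}
\mu_j-\mu_i=-\frac{2(1+\kappa\mu_i)G_{ij}\sin\delta_{ij}}{B_{ij}\cos\delta_{ij}+\kappa G_{ij}\sin\delta_{ij}}
\end{equation}
whenever the denominator is nonzero.

A lossy line $\{r,j\}$ is good, because $s_{rj}=2E_rE_jG_{rj}\neq0$ at $\delta=0$, and $\mu_j\not\equiv0$ by (\ref{eq_step}). Let $H$ be a good proper subset containing this line. We construct a larger good set, whose quantities are marked by a prime.\\

{\it Case 1. Some $k\notin H$ has a lossy line to $H$, or has at least two neighbors in $H$.} We add $k$. With $Y=\kappa G+\ii B$,
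\[
\sum_{j\in H}s_{kj}=\bar v_k(\mu_kz_1+z_0),\qquad z_1=\sum_{j\in H}Y_{kj}v_j,\quad z_0=\sum_{j\in H}(2G_{kj}+\mu_j\bar Y_{kj})v_j.
\]
Evaluate $z_0$ at the multiplier of $H$. We claim that $\im(z_1\bar z_0)\neq0$ generically. If $k$ has a lossy line to $H$, take $\delta=0$. By Lemma \ref{lem_flat},
\[
\im(z_1\bar z_0)=2\Big(\sum_{j\in H}B_{kj}E_j\Big)\Big(\sum_{j\in H}G_{kj}E_j\Big)\neq0
\]
for almost all $E$. Otherwise, $\im(z_1\bar z_0)=\Phi_\beta$ with $\beta_j=B_{kj}$, and the claim follows from (ii).

Fix a generic profile on $H$ and a real number $t$ different from all $\mu_j$. By the claim, $tz_1+z_0\ne0$. Let $\theta$ be its argument, and set $v_k=\epsilon e^{\ii\theta}$. Omit the equation at $r$ from (\ref{eq_balance}) and divide the equation at $k$ by $\epsilon$. As $\epsilon\to0$, this linear system tends to a block triangular system with determinant
\[
\tau\im(e^{-\ii\theta}z_1)=\tau\,\frac{\im(z_1\bar z_0)}{|tz_1+z_0|}\ne0
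\]
and solution $(\mu,t)$. Thus $\tau'\neq0$ for small $\epsilon>0$, and $\mu'\to(\mu,t)$.

Now delete row and column $r$ of $\Omega'$ and divide row $k$ by $\epsilon$. The limit is block triangular. Its diagonal blocks are the corresponding submatrix of $\Omega$ and the number $|tz_1+z_0|$. This proves (i). If $\beta$ has two nonzero entries in $H$, then $\Phi'_\beta\to\Phi_{\beta|H}$, which proves (ii). Otherwise $\beta$ is supported on a pair $\{j,k\}$, and (ii) follows from $t\ne\mu_j$.\\

{\it Case 2. No such vertex exists.} By 2-connectivity, there is a path $a=k_0,k_1,\dots,k_n,k_{n+1}=b$ with distinct ends in $H$ and nonempty interior $Q=\{k_1,\dots,k_n\}$ outside $H$. Choose a shortest one. Since Case 1 does not apply, $n\geq2$, the two end lines are lossless, and $k_1,k_n$ have no other neighbors in $H$. By minimality, $Q$ has no chords and no further lines to $H$. So the network induced on $H\cup Q$ consists of $H$ and this path. We add $Q$.

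Let line $e$ join $k_e$ to $k_{e+1}$, $0\leq e\leq n$. By (\ref{eq_balance}), $\im s'_{k_ek_{e+1}}$ has the same value $J$ for all $e$. On $H$ we use only generic profiles, so that $\mu$ has distinct entries, all $1+\kappa\mu_j\neq0$, and $\sin2\delta_{ab}\neq0$.

To prove (i), let $S$ be the set of lossless lines among $0,\dots,n-1$. It contains $0$. Set $\delta_{k_ek_{e+1}}=\pi/2-\epsilon$ on $S$ and $\delta_{k_ek_{e+1}}=0$ on the lossy lines. The cosine of the angle across line $n$ has a nonzero limit as $\epsilon\to0$, because $\sin2\delta_{ab}\neq0$. Put $c_e=E_{k_e}E_{k_{e+1}}B_{k_ek_{e+1}}$. Then
\[
\mu'_{k_e}-\mu'_{k_{e+1}}=JR_e,\qquad R_e=\frac1{c_e\cos\delta_{k_ek_{e+1}}}.
\]
Here $R_e=1/(c_e\sin\epsilon)$ on $S$, and the other $R_e$ are bounded. The voltages on $Q$ allow us to prescribe $|c_0|,\dots,|c_{n-1}|$ freely. Choose $|c_0|$ much smaller than the others, so that $\sum_S1/c_e$ is nonzero and dominated by its first term.

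Let $\xi$ be the vector on $H$ with $\xi_r=0$ such that $L^\top\xi$ equals $1$ at $b$, $-1$ at $a$, and $0$ elsewhere. The remaining equations for $\mu'$ are
\[
\mu'|_H=\mu+J\xi,\qquad \mu_a-\mu_b=J\Big(\sum_eR_e+\xi_b-\xi_a\Big).
\]
For small $\epsilon>0$ they have a unique solution, so $\tau'\neq0$. As $\epsilon\to0$, we have $J\to0$ and $\mu'|_H\to\mu$. The drop of $\mu'$ across a line $e\in S$ tends to
\[
\Delta_e=(\mu_a-\mu_b)\frac{1/c_e}{\sum_{g\in S}1/c_g}\neq0,
\]
and the other drops tend to zero. If $|c_0|$ was chosen small enough, all limiting values of $\mu'$ on $Q$ are so close to $\mu_b$ that $1+\kappa\mu'\ne0$ there. By (\ref{eq_s}), the limit of $s'_{k_ek_{e+1}}$ is $c_e\Delta_e$ on $S$, a nonzero real number on each lossy line, and zero on line $n$.

The limit of $\Omega'$ is therefore the stress matrix of $H$ plus the Laplacian of a path with nonzero weights, attached only at $a$. Working inward from the free end shows that a kernel vector is constant on this path. It is then constant on $H$ by (i). The rank cannot drop under small perturbations, so (i) holds for $H\cup Q$.

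To prove (ii), select a lossless line $e$ of the path. Let $X_e$ be the connected analytic manifold of profiles with $\delta_{k_ek_{e+1}}=\pi/2$. On $X_e$ we have $J=0$. Hence, at almost every point of $X_e$, the multiplier is unique. It equals $\mu$ on $H$, and its values on $Q$ follow from (\ref{eq_step}) by moving from $a$ and $b$ toward $e$. In particular, $\mu'$ does not depend on the voltages $E_j$, $j\in Q$, and $\Phi_\beta'$ is a polynomial in these voltages. Its constant term is $\Phi_{\beta|H}$, which settles the case in which $\beta$ has two nonzero entries in $H$.

In the remaining case, distinct pairs in the support of $\beta$ contribute distinct monomials. Take such a pair $j,l$ with $j\in Q$. Since $\sin\delta_{jl}\not\equiv0$ on $X_e$, it suffices to choose $e$ so that $\mu_j'\not\equiv\mu_l'$ on $X_e$. The path has a second lossless line, so the angles across its lossy lines can be prescribed independently of the profile on $H$. If they are zero, then $\mu'$ equals $\mu_a$ on the part of the path before $e$ and $\mu_b$ after it. There are three possibilities.
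\begin{itemize}
\item If $l\in H$, choose for $e$ an end line such that $j$ receives its value from an end different from $l$.
\item If $l\in Q$ and a lossless line lies between $j$ and $l$, choose that line.
\item If $l\in Q$ and only lossy lines lie between $j$ and $l$, choose an end line. Give one of those lossy lines a small nonzero angle and apply (\ref{eq_step}).
\end{itemize}
In each case $\mu_j'\neq\mu_l'$. Thus $H\cup Q$ is good, and by induction so is the whole block. $\blacksquare$\\

\noindent{\it Proof of Theorem \ref{thm_unique}}.

(1) We use the following observation twice. Suppose each block $K$ carries a vector $y_K$, supported on $K$, whose entries sum to zero. If $\sum_Ky_K=0$, then every $y_K=0$. Indeed, some block has at most one vertex in common with the other blocks. Its vector vanishes away from that vertex, and hence at that vertex too. Remove this block and repeat.

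Let $v$ be generic, with multiplier $\mu$. Apply the observation to $y_K(i)=\sum_{j\in K}\im s_{ij}$, $i\in K$. It shows that $\mu|_K$ is a multiplier of $K$. Hence $\Omega=\sum_K\Omega_K$, where each $\Omega_K$ is Hermitian and annihilates $\one$. If $K$ contains a lossy line, then (\ref{eq_shift}) and Lemma \ref{lem_flat} show that $\Omega_K$ is a nonzero multiple of the stress matrix in Lemma \ref{lem_rank}. For a solution of (\ref{eq_same}), Lemma \ref{lem_kernel} gives $\Omega u=0$. The observation, applied to $y_K=\Omega_Ku$, gives $\Omega_Ku=0$. By Lemma \ref{lem_rank}, $u$ is constant on each block with a lossy line.

(2) Let $K$ be a block without lossy lines. Each vertex outside $K$ is attached to $K$ through a unique vertex. If we change the angles in $K$ and rotate the attached parts rigidly, only the flows in $K$ change, and $\ell$ is unchanged. The injections due to these flows sum to zero. They define a smooth map from a torus of dimension $|K|-1$ to a vector space of the same dimension. Its derivative at $\delta$ is injective, because the profile is regular. The map is not onto, so its degree is zero. If $\delta$ were the only point in its fiber, the degree would be $\pm1$. $\blacksquare$\\

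\noindent{\it Proof of Theorem \ref{thm_main}}. The zeros of $\bff$ are the points $(\delta',0)$ with $P(E,\delta')=P^*$.

(1) By Theorem \ref{thm_unique}(1) and (\ref{eq_loss}), the zero set is $\hat\calE$ for almost every operating point. Since $W\geq\norm{\omega}^2$ and $W$ is periodic in $\delta$, compactness gives a positive lower bound on $W$ outside each $\epsilon$-neighborhood of $\hat\calE$. The field $\bff$ is globally Lipschitz, and stability gives uniform exponential convergence near $\hat\calE$. Therefore Theorem \ref{thm_ksx} applies. The lines that form $\hat\calE$ are uniformly separated, so the DOA of $\hat\calE$ is the disjoint union of their DOAs. Each of these is open and connected.

(2) A stable operating point is regular, because $L\theta=0$ places $(\theta,0)$ in the kernel of the linearization. Apply Theorem \ref{thm_unique}(2), replacing $G$ by $0$ if $\kappa=0$. It gives an equilibrium outside $\hat\calE$. This point is not in $\hat\calD$, and $V=0$ there. $\blacksquare$\\

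A {\it synchronous state} is a solution of (\ref{eq_sys}) with $\omega=\sigma\one$ for a constant frequency $\sigma$. Without losses, all synchronous states have the same frequency. With losses, the frequency identifies the state.

\begin{corollary}
Suppose $\kappa\neq0$ and Assumption 2 holds. For almost every $(E,P^*)\in(0,\infty)^m\times\Real^m$, inequivalent synchronous states have different frequencies.
\end{corollary}

\noindent{\it Proof}. Synchronous states satisfy $P^*=P(E,\delta)+\sigma d$, where $d=(d_1,\dots,d_m)^\top$. If two inequivalent ones share $\sigma$, then $(E,\delta)$ belongs to the null set excluded in Theorem \ref{thm_unique}(1), which we may take to be rotation invariant. With $\delta_r=0$, the map $(E,\delta,\sigma)\mapsto(E,P^*)$ is smooth between spaces of dimension $2m$, so it takes null sets to null sets. $\blacksquare$\\

\noindent\textbf{Example 2} \ The exceptional set in Theorem \ref{thm_main}(1) can be nonempty. Take a ring with $m\geq5$, $E_j=1$, and $B_{ij}=G_{ij}=1$ on each line. The two profiles $\delta_j=\pm2\pi j/m$ both have $P_j=2\kappa\cos(2\pi/m)$. Both are stable for small $\kappa$, since $\cos(2\pi/m)>0$. If one is the operating point, then $V<1$ throughout the DOA of the other.

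\section{Why is there a gap in the I-value plot?}\label{sec_gap}
The algorithm in \cite{kang} declares a state unstable once the integral exceeds a threshold $M$. The threshold is chosen from a plot of sampled values of $I$, in which the finite values form a cluster followed by a gap. The stable states in a sampling box $\calR$ that are lost in this way form the boundary layer
\[
\calD_M=\{\bfx\in\calR\cap\calD;\ I(\bfx)>M\}.
\]
We estimate its volume for weak losses. The operating point is held fixed as $\kappa$ varies, so $P^*$, $\calD$ and $I$ depend on $\kappa$.

\begin{theorem}\label{thm_layer}
Suppose Assumption 2 holds. For almost every operating point that is stable at $\kappa=0$, and every compact box $\calR$ with $(\delta^*,0)$ in its interior, there are positive constants $\kappa_0,M_0,c,C$ such that
\begin{equation}\label{eq_layer}
e^{-CM/\kappa^2}\leq\vol\calD_M\leq e^{-cM/\kappa^2}
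\end{equation}
whenever $0<\kappa\leq\kappa_0$, $M\geq M_0$ and $\calR\not\subset\calD$. The upper bound also holds if $\calR\subset\calD$. At $\kappa=0$, the set $\calD_{M_0}$ is empty.
\end{theorem}

We first fix the setting. Write $\bff_\kappa$ for the vector field and $P^0$ for $P$ at $\kappa=0$. For almost every regular operating point, all solutions of $P^0(E,\delta)=P^0(E,\delta^*)$ are regular, by Sard's theorem for each $E$. By Theorem \ref{thm_unique}(1) with $\kappa=0$, we may also assume that
\begin{equation}\label{eq_sep}
\ell(E,\delta)\neq\ell(E,\delta^*)\quad\mbox{for every such solution not equivalent to }\delta^*.
\end{equation}

Let $\bfg_\kappa$ be the field induced on $X=(\Real^m/\Real\one)\times\Real^m$. It is periodic under the lattice $\Lambda$ induced by $2\pi\mathbb Z^m$, and it vanishes at $\bfx^*=(\delta^*,0)$. Its divergence is $-\Gamma$, where $\Gamma=\sum_id_i/h_i$. There is a function $U$ on $\Real^m/\Real\one$ with $\nabla U=P^0(E,\delta)-P^0(E,\delta^*)$. Since $\one^\top\nabla U=0$, both $\norm{\bff_0}$ and $\norm{\bfg_0}$ are comparable to
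\[
\rho=\norm{\omega}+\norm{\nabla U}.
\]
Thus the zeros of $\bfg_0$ are nondegenerate and finite in number modulo $\Lambda$. They are also hyperbolic. Indeed, an eigenvalue $\ii y\ne0$ would give a nonzero solution of $(-y^2\operatorname{diag}h+\ii y\operatorname{diag}d+L)u=0$ with $L$ real symmetric, and multiplication by $u^*$ would yield $\sum_id_i|u_i|^2=0$.

Let $\calN$ be a small closed sublevel set of a quadratic Lyapunov function for $D\bfg_0(\bfx^*)$. For all small $\kappa$, trajectories cross $\partial\calN$ transversally inward and then converge to $\bfx^*$ at a uniform exponential rate. For $\bfx\in\calD$, let $T(\bfx)$ be the first time at which the trajectory is in $\calN$. Below, $\kappa\geq0$ is small and $c,C$ denote positive constants independent of $\kappa$.

\begin{lemma}\label{lem_time}
For $\bfx\in\calR\cap\calD$,
\begin{equation}\label{eq_IT}
c\kappa^2T(\bfx)\leq I(\bfx)\leq C+C\kappa^2T(\bfx).
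\end{equation}
Moreover, for each fixed $\epsilon>0$, the total time that the trajectory spends outside the $\epsilon$-balls about the zeros of $\bfg_0$ is bounded uniformly in $\bfx$ and small $\kappa$.
\end{lemma}

\noindent{\it Proof}. We perturb the lossless energy, in the spirit of \cite{chiang2}. For a small fixed $\eta>0$, let
\[
\calU=\frac12\sum_ih_i\omega_i^2+U+\eta\sum_ih_i\omega_i\,\partial_iU.
\]
The Hessian of $U$ is bounded, so differentiation gives $\nabla\calU\cdot\bfg_0\leq-c\rho^2$ and $\norm{\nabla\calU}\leq C\rho$ on $X$.

Each zero $p$ of $\bfg_0$ continues to a zero $p_\kappa=p+O(\kappa)$ of $\bfg_\kappa$. Let $\chi$ be a smooth cutoff with small support that equals $1$ near the origin, and set
\[
\psi(\bfx)=\bfx+\sum_p\chi(\bfx-p)(p-p_\kappa).
\]
This diffeomorphism takes $p_\kappa$ to $p$. The field $D\psi\,\bfg_\kappa-\bfg_0\circ\psi$ has $C^1$ norm $O(\kappa)$ and vanishes at each $p_\kappa$. Since the zeros are nondegenerate, its norm is at most $C\kappa\,\rho\circ\psi$. Hence the derivative of $\calU\circ\psi$ along $\bfg_\kappa$ is at most $-c(\rho\circ\psi)^2$. A trajectory from $\calR\cap\calD$ starts in a bounded set and converges to $\bfx^*$, so
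\begin{equation}\label{eq_budget}
\int_0^\infty\rho(\psi(\phi(t,\bfx)))^2dt\leq C.
\end{equation}
This proves the last assertion. Since $W\leq C(\rho\circ\psi)^2+C\kappa^2$, and $I\leq C$ on $\calN$, it also proves the upper bound in (\ref{eq_IT}).

For the lower bound, summing (\ref{eq_sys}) gives
\[
\sum_i(h_i\dot\omega_i+d_i\dot\delta_i)=\kappa\left(\ell(E,\delta^*)-\ell(E,\delta)\right).
\]
By (\ref{eq_sep}), $W\geq c\kappa^2$ near every zero of $\bfg_0$ outside $\bfx^*+\Lambda$. Away from all zeros, $W\geq c$. Thus $W\geq c\kappa^2$ outside $\calN+\Lambda$. A trajectory in $\calD$ meets no translate of $\calN$ before time $T$. $\blacksquare$

\begin{lemma}\label{lem_tail}
For $t\geq0$, the volume of $\{\bfx\in\calR\cap\calD;\ T(\bfx)>t\}$ is at most $Ce^{-ct}$. If $\calR\not\subset\calD$, it is at least $ce^{-Ct}$.
\end{lemma}

\noindent{\it Proof}. Choose $\epsilon$ so that the closed $2\epsilon$-balls about the zeros of $\bfg_0$ are disjoint, the ball about $\bfx^*$ lies in $\calN$, and the other balls miss $\calN$. For small $\epsilon$ and $\kappa$, the ball about any sink $p$ is attracted to $p_\kappa$.

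At an unstable zero, the points that stay in the ball for time $t$ have volume at most $Ce^{-\gamma t}$, with $\gamma>0$ independent of $\kappa$. To see this, use norms adapted to the stable and unstable subspaces of $D\bfg_0(p)$. In the ball, $D\bfg_\kappa$ is close to this matrix. So the difference of two trajectories, if initially in the unstable subspace, remains in the unstable cone and grows exponentially. Each slice of the set parallel to the unstable subspace therefore has diameter at most $Ce^{-\gamma t}$, and Fubini's theorem gives the estimate.

A {\it visit} is a maximal subinterval of $[0,T]$ spent in one $2\epsilon$-ball, during which the trajectory meets the concentric $\epsilon$-ball. For $\bfx\in\calR\cap\calD$, all visits are to unstable zeros. Each visit includes a crossing of the shell between the two balls, which takes time at least $c$. By Lemma \ref{lem_time}, the number of visits is uniformly bounded. If the $j$th visit starts at time $a_j$ and has length $t_j$, that lemma also gives
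\[
a_j\leq C+\sum_{i<j}t_i,\qquad T\leq C+\sum_it_i.
\]
Let $q=(\Gamma+1)/\gamma$ and $y\geq0$. If $t_j\leq1+q(a_j+1)+y$ for all $j$, induction on $j$ gives $T\leq C_1(1+y)$ for a fixed $C_1$. Otherwise, with $n=\lceil a_j\rceil$ for some $j$, the trajectory stays in the ball about an unstable zero during $[n,n+qn+y]$. The backward flow over time $n$ multiplies volume by $e^{\Gamma n}$. So the initial states with $T>C_1(1+y)$ project into a subset of $X/\Lambda$ of volume at most
\[
C\sum_{n\geq0}e^{\Gamma n}e^{-\gamma(qn+y)}\leq Ce^{-\gamma y}.
\]
Since $\calR$ is bounded, the upper bound follows.

The function $T$ is continuous on $\calD$ by transversality. It tends to infinity at $\partial\calD$, because each set $\{T\leq t\}$ is closed in $\Real^{2m}$. If $\calR\not\subset\calD$, a segment from $(\delta^*,0)$ to a point of $\calR\setminus\calD$ therefore contains a point $\bfx$ with $T(\bfx)=t+1$. At time $t$, its trajectory is at distance at least $c$ from $\calN$. At time $t+2$, it is at distance at least $c$ from the complement of $\calN$. By Gronwall's inequality, $t<T<\infty$ on a ball of radius $ce^{-Ct}$ about $\bfx$. A fixed fraction of this ball lies in $\calR$. $\blacksquare$\\

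\noindent{\it Proof of Theorem \ref{thm_layer}}. For $\kappa=0$, (\ref{eq_IT}) gives $I\leq C$ on $\calR\cap\calD$. For $\kappa>0$, it gives the following inclusions among subsets of $\calR\cap\calD$,
\[
\left\{T>\frac{M}{c\kappa^2}\right\}\subset\calD_M\subset\left\{T>\frac{M-C}{C\kappa^2}\right\}.
\]
Apply Lemma \ref{lem_tail} and take $M_0$ large enough to absorb the remaining constants into the exponents. $\blacksquare$\\

\noindent\textbf{Remark} \ Although $I$ diverges at the boundary, the expected number of uniform samples needed to find a point of $\calD$ with $I>M_0$ is at least of order $e^{c/\kappa^2}$. For weak losses, the sampled values from $\calD$ therefore form a bounded cluster followed by a gap. Weak losses also have a cost. At the saddles $W$ is of order $\kappa^2$, so a rule that stops the integration when $W$ is small, as in \cite{kang}, needs a tolerance below that level.

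\section{Conclusions}
The weight $\norm{\bff}^2$ works for power systems because losses give the other synchronous states frequencies different from that of the operating point. One lossy line in each block is necessary, and it is sufficient at almost every stable operating point, whatever the admittances. When losses are weak, the same mechanism confines the large values of $I$ in the DOA to an exponentially small set. Two limitations remain. First, ``almost every'' refers to the voltages and angles jointly. We have not proved the statement for every fixed $E$, and it does not certify an individual operating point, such as the New England one in \cite{kang}. Second, we have not estimated how the constants in Theorem \ref{thm_layer} depend on the number of generators.

\end{document}
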